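\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\edist}{\epsilon_{\mathrm{dist}}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\bj}{\mathbf{j}}

\title{Universality and Intractability of Actor-Critic Dynamics\\ over a Markovian Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a continuing trajectory, actor-critic methods weight discounted advantages by the stationary state distribution. For general policies, existing analyses treat the difference from the policy gradient as a bias and stop at an error floor. We show that these methods need not converge and that no actor update removes the floor.
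For every discount factor $\gamma\in(0,1)$ and every smooth, identifiable two-action policy class, the return and the mean update can be prescribed independently on a compact set, up to scaling and an arbitrarily small error. A log-linear actor can therefore cycle or be chaotic although its return is strongly concave.
The floor is a sharp complexity threshold. At a fixed mixing time, the mean update can be reduced to $\mathcal{O}(1-\gamma)$ in a dimension-free number of steps. Reducing it below $c(1-\gamma)$ takes $e^{\Omega(d)}$ policy evaluations in dimension $d$, even on a known Markov decision process. For log-linear policies, finding an approximate rest point is PPAD-hard. The floor on the true gradient cannot be removed by any single-trajectory guarantee that is independent of the number of states.
Finally, the failure does not require approximation error. On three states, with a parameterization that represents every positive policy, the true gradient flow is globally convergent while actor-critic stays trapped forever.
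\end{abstract}

\noindent\textbf{Keywords:} Actor-critic methods, discount mismatch, Markovian sampling, oracle complexity, PPAD

\section{Introduction}\label{sec:intro}
Actor-critic (AC) methods rest on the policy-gradient (PG) theorem, which weights discounted advantages by the discounted state-visitation distribution~\cite{Konda,Sutton}. An agent on a continuing trajectory meets its states with their stationary frequencies instead, and common implementations drop the discount from the state weights even when resets are available~\cite{Thomas,Nota}. We call the resulting expected step the \emph{mean update} $g$. It approaches the gradient of the average reward as the discount factor $\gamma$ tends to one~\cite{Baxter,Kakade}. For tabular policies, the mismatch does not prevent global convergence~\cite{Laroche,Zhang}. With restarted episodes, the true gradient $\nabla J$ of a general smooth policy can be made small with polynomially many samples~\cite{Paczolay}. On a single trajectory, Dong, Wang, and Cui~\cite{Dong} bound $\|\nabla J\|$ for several momentum actors, including Muon~\cite{Jordan}. Every term of their bounds can be made small except a floor proportional to $\edist:=\sup_W\|g(W)-\nabla J(W)\|$.

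\medskip\noindent\textbf{Research gaps.} These results leave three questions about what happens below the floor.
\begin{itemize}
\item[i.] Nota and Thomas~\cite{Nota} proved that $g$ need not be a gradient and can lead to a worst policy. This does not decide whether the method converges: the mean update of temporal-difference learning is not a gradient either, yet it converges on-policy~\cite{TVR}.
\item[ii.] A floor in an upper bound may be an artifact of the algorithm or of its analysis. Dong et al.\ remark that removing it needs a different way of sampling, but they give no lower bound over all algorithms. One may also hope that a good optimizer at least drives $g$ itself to zero.
\item[iii.] The known failure has been attributed to state aliasing, which expressive policies are expected to avoid~\cite[Section~3.1]{Laroche}. It is unclear whether expressiveness alone is enough.
\end{itemize}

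\noindent\textbf{Our contributions.} We answer the three questions for every $\gamma\in(0,1)$. None of the answers relies on critic error.
\begin{itemize}
\item \emph{Universality.} The return places no constraint on the mean update. Any smooth function and any smooth vector field can be approximated simultaneously by multiples of $J$ and $g$ (Theorem~\ref{thm:universal}).
\item \emph{Tight floors for all actor updates.} For fixed mixing and score constants, the smallest level of $\|g\|$ that can be guaranteed with dimension-free effort is $\Theta(1-\gamma)$. Below it, every randomized method needs exponentially many policy evaluations (Lemma~\ref{lem:upper} and Theorem~\ref{thm:oracle}). Moreover, no single-trajectory learner can guarantee $\E\|\nabla J\|<\edist/3$ uniformly in the number of states (Theorem~\ref{thm:stat}).
\item \emph{Instances and comparisons.} Log-linear actors have limit cycles and horseshoes, and their approximate rest points are PPAD-hard to find. Natural, normalized, and orthogonalized mean updates have the same range of dynamics. Non-convergence persists on three states with a fully expressive policy (Theorem~\ref{thm:expressive}).
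\end{itemize}

We are not aware of an earlier universality or hardness theorem for this update. The closest work is~\cite{Nota}, from which we take the observation that earlier and later decisions receive unequal weights. Several tools are borrowed. Encoding polynomials by forgetful decision makers is known from games with imperfect recall~\cite{Gimbert}. Universality results of a similar spirit exist for competing species and for learning in games~\cite{Smale,Andrade}. Our oracle bound adapts the path construction of Hirsch, Papadimitriou, and Vavasis~\cite{HPV}, which Rubinstein~\cite{Rub16} carried to the Euclidean norm, and it hides the path as in~\cite{Carmon}. Theorem~\ref{thm:stat} is a birthday argument in the spirit of~\cite{Robins}. Notation is listed in Appendix~\ref{app:notation}.

\section{Problem Description}\label{sec:problem}
Consider a finite Markov decision process (MDP) with rewards $r(s,a)\in[-1,1]$, discount factor $\gamma\in(0,1)$, and initial distribution $\rho$. A policy $\pi_W$ with parameter $W\in\R^d$ has discounted value functions $V_W$ and $Q_W$ and return $J(W):=(1-\gamma)\E_{s\sim\rho}V_W(s)$. We use the two assumptions of~\cite{Dong}, specialized to a parameter matrix with one column.

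\begin{assump}\label{as:score}
The policy is positive and differentiable in $W$. For all $(s,a)$, the score $\nabla\log\pi_W(a|s)$ has norm at most $R_\pi$ and is $L_\pi$-Lipschitz in $W$.
\end{assump}

\begin{assump}\label{as:mix}
For every $W$ and every start state, the law of the state after $\tmix$ steps is within total variation $1/4$ of the stationary distribution $\mu_W$.
\end{assump}

\noindent\textbf{Policy gradient and mean update.} Let $\zeta_W:=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}(s_t\in\cdot\mid s_0\sim\rho,\pi_W)$, and let $g_W(s):=\E_{a\sim\pi_W(\cdot|s)}[Q_W(s,a)\nabla\log\pi_W(a|s)]$. Then
\begin{equation}\label{eq:fields}
\nabla J(W)=\E_{s\sim\zeta_W}[g_W(s)],\qquad g(W):=\E_{s\sim\mu_W}[g_W(s)].
\end{equation}
The first identity is the PG theorem~\cite{Sutton}. The second field is what a long trajectory estimates. We call $\dot W=g(W)$ the \emph{AC flow}, and we write $\bar J(W)$ for the long-run average reward.

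\medskip\noindent\textbf{Stationarity and the floor.} Let $\mathcal W\subseteq\R^d$ be closed and convex. For a vector field $X$ and $W\in\mathcal W$, let $\res(X,W)$ be the distance from $X(W)$ to the normal cone of $\mathcal W$ at $W$. It equals $\|X(W)\|$ at interior points, and it vanishes exactly at the rest points of the projected update. The next lemma records the standard positive result in a form that matches our lower bounds (proof in Appendix~\ref{app:upper}).

\begin{lemma}\label{lem:upper}
Under Assumptions~\ref{as:score} and~\ref{as:mix}, $\edist\le20(1-\gamma)\tmix^2R_\pi$. Let $L:=L_\pi/(1-\gamma)+2R_\pi^2/(1-\gamma)^2$. From any $W_0\in\mathcal W$, the iterates $W_{k+1}=\operatorname{Proj}_{\mathcal W}(W_k+g(W_k)/L)$ satisfy
\begin{equation}\label{eq:upper}
\frac1K\sum_{k=1}^K\max\{\res(g,W_k),\res(\nabla J,W_k)\}\le6\sqrt{L/K}+6\edist .
\end{equation}
If $\nabla J$ replaces $g$ in the update, the average of $\res(\nabla J,W_k)$ is at most $6\sqrt{L/K}$.
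\end{lemma}

\section{Generic Construction over a Single Markovian Trajectory}\label{sec:construction}
Sections~\ref{sec:env}--\ref{sec:alg} introduce an environment, the rewards that program its mean update, and a sampled AC algorithm, respectively.

\subsection{An Environment of Independent Rounds}\label{sec:env}
Let $p_1,\dots,p_N:\R^d\to(0,1)$ be smooth, and write $p=(p_1,\dots,p_N)$. Here $p_i(W)$ is the probability that a given policy architecture chooses action $1$, rather than action $0$, on its $i$th input. For example, a log-linear policy with input features $\phi_i$ has $p_i(W)=\sigma(\ip{\phi_i,W})$, where $\sigma(x)=1/(1+e^{-x})$.

For an integer $D\ge1$, the environment $\mathcal E_{N,D}$ is defined as follows.
\begin{itemize}
\item It starts at a state $\circ$ with a single action and zero reward. With probability $1/2$ it stays at $\circ$, and otherwise it begins a round.
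\item A round draws $j_0,\dots,j_D$ independently and uniformly from $[N]$ and sets $j_{D+1}:=j_0$. Write $\bj=(j_0,\dots,j_{D+1})$.
\item At step $l=0,\dots,D+1$ of the round, the state is $(\bj,a_0,\dots,a_{l-1})$. The policy receives input $j_l$, so that $a_l=1$ with probability $p_{j_l}(W)$.
\item The last step pays $R(\bj,a_0,\dots,a_{D+1})$ and leads back to $\circ$. All other rewards are zero.
\end{itemize}
Let $f_\bj(x_0,\dots,x_{D+1})$ be the mean of $R(\bj,\cdot)$ under independent Bernoulli$(x_l)$ actions. It is a multilinear polynomial, and it determines all quantities of interest (proof in Appendix~\ref{app:realize}).

\begin{lemma}\label{lem:formula}
The environment $\mathcal E_{N,D}$ satisfies Assumption~\ref{as:mix} with $\tmix\le(D+2)2^{D+3}$. With $f_\bj$ and its partial derivatives evaluated at $x_l=p_{j_l}(W)$,
\begin{equation}\label{eq:formula}
\bar J=\frac{\E_\bj[f_\bj]}{D+4},\qquad J=\lambda\bar J,\qquad
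g=\frac1{D+4}\,\E_\bj\sum_{l=0}^{D+1}\gamma^{D+1-l}\,\partial_lf_\bj\,\nabla p_{j_l},
\end{equation}
where $\lambda>0$ depends only on $\gamma$ and $D$.
\end{lemma}

\subsection{Rewards That Prescribe the Mean Update}
The first and last steps of a round have the same input, so $a_{D+1}-a_0$ has mean zero for every $W$. However, \eqref{eq:formula} credits the last action with weight $1$ and the first with weight $\gamma^{D+1}$. A reward proportional to $a_{D+1}-a_0$ therefore moves the actor without contributing to the return. The $D$ middle actions let the size of this push be any polynomial in $p$ (proof in Appendix~\ref{app:realize}).

\begin{lemma}[Exact realization]\label{lem:realize}
Let $\Psi,\Phi_1,\dots,\Phi_N$ be polynomials on $\R^N$ of degree at most $D$. There is a reward on $\mathcal E_{N,D}$ with $|R|\le1$ such that, for every choice of $p_1,\dots,p_N$,
\begin{equation}\label{eq:realize}
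\bar J=\frac{1-\gamma^{D+1}}{B}\,\Psi(p),\qquad g=\frac{1-\gamma^{D+1}}{B}\sum_{i=1}^N\Phi_i(p)\nabla p_i .
\end{equation}
The constant $B>0$ depends on $N$, $D$, and the polynomials, but not on $\gamma$.
\end{lemma}

\begin{remark}[An update without rest points]
Take $d=1$, $p_1=\frac12+\frac14\cos W$, and $p_2=\frac12+\frac14\sin W$, with $\Phi_1=\frac12-p_2$ and $\Phi_2=p_1-\frac12$. Then $\sum_i\Phi_ip_i'=\frac1{16}$. Both assumptions hold, yet $g$ is a positive constant, and the policy runs around a circle forever.
\end{remark}

\begin{remark}[Episodic tasks]
If each round is regarded as an episode, then $(D+4)g$ is the episodic update without the outer discount that is studied in~\cite{Nota}. All results obtained from Lemma~\ref{lem:realize} apply to that update as well.
\end{remark}

\subsection{Sampled AC and Traps}\label{sec:alg}
Call a state a \emph{hub} if, from every state, the time until its next visit is bounded and has a law that does not depend on the actions. The state $\circ$ is a hub. Algorithm~\ref{alg:ac} uses the bootstrapped advantage estimate of~\cite{Dong} and ends each frame when the trajectory returns to the hub. It never resets the environment, and its critic may be learned in any way.

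\begin{algorithm}[ht]
\caption{Sampled AC over a Single Markovian Trajectory}\label{alg:ac}
\begin{algorithmic}[1]
\State \textbf{Initialize:} actor $W_1$, stepsizes $\beta_k\in(0,1]$, critic bound $R_v$; start at the hub
\For{$k=1,2,\dots$}
\State Choose any critic $v_k$ with $\|v_k\|_\infty\le R_v$ from the earlier frames
\State Follow $\pi_{W_k}$ until the next visit to the hub, observing $s_0,a_0,r_0,\dots,s_T$
\State Set $\hat\delta_t=\sum_{l=t}^{T-1}\gamma^{l-t}r_l+\gamma^{T-t}v_k(s_T)-v_k(s_t)$ for $t<T$
\State Set $G_k=\sum_{t<T}\hat\delta_t\nabla\log\pi_{W_k}(a_t|s_t)$ and $W_{k+1}=W_k+\beta_kG_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}[Trap]
For a smooth function $q$ on $\R^d$, a nonempty set $\mathcal T=\{q\le q_0\}$ is a \emph{trap} if it is compact, $\ip{g,\nabla q}<0$ on $\{q=q_0\}$, and $g$ has no zero in $\mathcal T$.
\end{definition}

The AC flow cannot leave a trap or converge inside it. A standard stochastic-approximation argument (cf.~\cite{Benaim}) gives the same conclusion for the sampled iterates (proof in Appendix~\ref{app:trap}).

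\begin{lemma}\label{lem:trap}
Suppose that Assumptions~\ref{as:score} and~\ref{as:mix} hold, the MDP has a hub, and $\mathcal T=\{q\le q_0\}$ is a trap. For every $W_1$ with $q(W_1)<q_0$, there is a constant $C$ with the following property. If $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, then, with probability at least $1-C\sum_k\beta_k^2$, the iterates of Algorithm~\ref{alg:ac} stay in $\mathcal T$ forever and do not converge.
\end{lemma}

For $\beta_k=1/(k+k_0)$, this probability is at least $1-C/k_0$.

\section{Generic Dynamics and Lower Bounds}\label{sec:analysis}
Sections~\ref{sec:universal}--\ref{sec:stat} describe the possible AC flows, the cost of making $g$ small, and the cost of making $\nabla J$ small, respectively.

\subsection{Universality of the Mean Update}\label{sec:universal}
Call $p$ \emph{identifiable} on a compact set $\mathcal K\subset\R^d$ if $p$ is injective on $\mathcal K$ and its Jacobian has rank $d$ at every point of $\mathcal K$. The next theorem is proved in Appendix~\ref{app:universal}.

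\begin{theorem}[Universality]\label{thm:universal}
Fix $\gamma\in(0,1)$, and let $p$ be identifiable on $\mathcal K$. Let $U:\R^d\to\R$ and $X:\R^d\to\R^d$ be smooth. For every integer $m\ge0$ and every $\delta>0$, there are an integer $D$, a reward on $\mathcal E_{N,D}$ with $|R|\le1$, and constants $c_J,c_g>0$ such that
\begin{equation}\label{eq:universal}
\|J/c_J-U\|_{C^m(\mathcal K)}\le\delta,\qquad \|g/c_g-X\|_{C^m(\mathcal K)}\le\delta .
\end{equation}
\end{theorem}

The constant $c_g$ only rescales time. Hence every behavior of a smooth flow on a compact set that survives small perturbations occurs in AC, together with any prescribed shape of the return. Since $J$ is a positive multiple of $\bar J$, the update cannot be explained as a compromise between the discounted and the average objective. The policy architecture is fixed in advance, and only the MDP is chosen.

\begin{remark}[Distinct inputs]
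Different states of $\mathcal E_{N,D}$ share an input, but this is not essential. Suppose the input space has no isolated points and the policy and its $W$-derivatives are jointly continuous in $W$ and the input. Then each state can be given its own slightly perturbed input. Both $J$ and $g$ are polynomial in the statewise action probabilities and their gradients, so \eqref{eq:universal} persists with $2\delta$ in place of $\delta$.
\end{remark}

\subsection{An Exponential Lower Bound below the Floor}\label{sec:oracle}
On a compact convex set, a rest point of $g$ exists by Brouwer's theorem. Even if the AC flow misses it, another optimizer might find it. We rule this out for every method that uses the policy by evaluating and differentiating it.

\begin{definition}[Local methods]
A \emph{local method} is a randomized algorithm that knows the MDP and adaptively queries points $W\in\R^d$. A query returns $\pi_W(a|s)$ and all its derivatives in $W$, for all $(s,a)$. Computation between queries is unrestricted, and the output is a point of $\mathcal W$.
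\end{definition}

One query determines $V_W$, $g(W)$, the Fisher matrix, and the law of every trajectory under $\pi_W$. Local methods therefore include all actors of~\cite{Dong} with any critic and any frame length, as well as natural-gradient, trust-region, extragradient, and higher-order updates. The next theorem is proved in Appendix~\ref{app:oracle}.

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
There are universal constants $c,d_0>0$ such that the following holds. For every $\gamma\in(0,1)$, there is a two-action MDP with $449$ states and $\tmix\le48$. For every $d\ge d_0$ and every local method with at most $e^{cd}$ queries, there is a smooth policy class on this MDP, with $R_\pi=1$ and $L_\pi=2$, that has the following properties on $\mathcal W=\{W\in\R^d:\|W\|\le2\}$.
\begin{itemize}
\item[(i)] The return is a concave quadratic: $J(W)=J(0)-c'\|W\|^2$ for some $c'>0$.
\item[(ii)] The field $g$ points strictly inward on the boundary and has a zero in the interior.
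\item[(iii)] With probability at least $0.9$, the output and every query point in $\mathcal W$ satisfy
\[
\res(g,W)=\|g(W)\|\ge c\,(1-\gamma).
\]
\end{itemize}
\end{theorem}

On the same class of problems, Lemma~\ref{lem:upper} reaches $\res(g,W)\le C(1-\gamma)$ with $\mathcal O((1-\gamma)^{-4})$ queries in every dimension, where $C$ is universal. Thus a constant-factor change in the target accuracy moves the complexity from dimension-free to exponential.

Known lower bounds for Brouwer fixed points do not give this threshold directly, because realizing a general field coordinate by coordinate loses a power of $d$ in the accuracy. The proof instead builds an exponentially long hidden path from eight scalar functions whose first two derivatives are bounded independently of $d$.

\subsection{A Statistical Lower Bound for the True Gradient}\label{sec:stat}
The remaining option is to abandon $g$ and reconstruct $\nabla J$ from the trajectory. The next theorem shows that this also fails at the floor (proof in Appendix~\ref{app:stat}).

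\begin{theorem}[Statistical lower bound]\label{thm:stat}
For every $\gamma\in(0,1)$ and $n\ge1$, there is a family of two-action MDPs with $36(n+1)^2$ states, a common initial distribution $\rho$, and a common policy class with $d=1$, $R_\pi=1$, and $L_\pi=2$. Each member has $\tmix=1$, $\rho/\mu_W\in[\frac23,\frac43]$, and $\edist=(1-\gamma)/24$.

Let a learner know $\rho$ and the policy class, act arbitrarily for $n$ transitions from $s_0\sim\rho$, and output $\hat W$. Then, on some member of the family,
\[
\E\|\nabla J(\hat W)\|\ge\edist/3 .
\]
\end{theorem}

The bounds of~\cite{Dong} do not depend on the number of states. Theorem~\ref{thm:stat} shows that every bound of this kind must contain their mismatch term up to a constant factor, even with instant mixing and excellent coverage.

\section{Instances}\label{sec:instances}
We now specialize to particular actors. The proofs are collected in Appendix~\ref{app:instances}.

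\subsection{Log-Linear Actor}
Take $N=d$ and $p_i(W)=\sigma(W_i)$. This policy is identifiable on every compact set and satisfies Assumption~\ref{as:score}.

\begin{corollary}[Cycles and chaos]\label{cor:cycle}
Fix $\gamma\in(0,1)$ and use the log-linear actor.
\begin{itemize}
\item[(i)] For $d=2$, there is a finite MDP for which $J$ is strongly concave on $\{\|W\|\le2\}$, the annulus $\{\frac12\le\|W\|^2\le\frac32\}$ is a trap, and $\nabla J$ has no zero in the annulus. Every AC flow trajectory in the annulus approaches a periodic orbit, and Lemma~\ref{lem:trap} applies to the sampled iterates.
\item[(ii)] Let a smooth flow on $\R^d$ have a compact hyperbolic invariant set inside a ball, for example a suspended horseshoe with $d=3$. There is a finite MDP whose AC flow has an orbit-equivalent invariant set in the ball, while $J$ is strongly concave on the ball.
\end{itemize}
\end{corollary}

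For this actor, hardness does not depend on treating the policy as a black box.

\begin{corollary}[PPAD-hardness]\label{cor:ppad}
There are universal constants $b,c>0$ such that, for every fixed $\gamma\in(0,1)$, the following problem is PPAD-hard. Given a two-action MDP with $7d^2+1$ states and $\tmix\le48$, and the log-linear actor on $\mathcal W=[-b,b]^d$, find $W\in\mathcal W$ with $\res(g,W)\le c(1-\gamma)/d^2$.
\end{corollary}

An efficiently implementable AC method with a floor-free polynomial bound on its own residual would therefore solve every PPAD problem in randomized polynomial time.

\subsection{Natural, Normalized, and Muon Actors}
Let $F(W)$ be the Fisher matrix of the policy under $\mu_W$.

\begin{corollary}[Preconditioned updates]\label{cor:precond}
Theorem~\ref{thm:universal} also holds with the natural update $F^{-1}g$ in place of $g$. Moreover, away from the zeros of $g$, the normalized flow and the exact Muon flow of a one-column parameter have the same orbits as the AC flow.
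\end{corollary}

Corollary~\ref{cor:precond} concerns mean flows. Discrete versions of these updates, with or without momentum, are covered by Theorem~\ref{thm:oracle}.

\subsection{Fully Expressive Actor}
The preceding policies have fewer parameters than states. To remove this feature, consider the MDP with states $\{1,2,3\}$, actions $\{0,1\}$, and start state $1$. State $1$ pays zero and repeats with probability $1/2$. Otherwise it leads to state $2$ under action $1$ and to state $3$ under action $0$. States $2$ and $3$ pay the chosen action as reward and return to state $1$. Here $\tmix\le2$, and state $1$ is a hub. Let $J^*>0$ be the optimal return.

\begin{theorem}[Failure without approximation error]\label{thm:expressive}
For every $\gamma\in(0,1)$, there is a smooth diffeomorphism $H$ of $\R^3$, equal to the identity outside a compact set, such that the policy $\pi_W(1|s)=\sigma(H_s(W))$ has the following properties.
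\begin{itemize}
\item[(i)] It satisfies Assumption~\ref{as:score} and represents every positive policy exactly once.
\item[(ii)] The flow $\dot W=\nabla J(W)$ satisfies $J(W(t))\to J^*$ from every initial point.
\item[(iii)] The AC flow has a trap on which $J\le\frac34J^*$. In particular, Lemma~\ref{lem:trap} applies to Algorithm~\ref{alg:ac}.
\end{itemize}
\end{theorem}

With $H$ equal to the identity, this is the tabular softmax policy. Tabular convergence under the mismatch thus depends on the parameterization and does not follow from expressiveness. The reason is geometric. On this MDP, $g$ defines a contact form on the space of policies, so there are closed loops along which the update reports progress at every point. The map $H$ traps the flow near one such loop.

\subsection{Comparison}
Table~\ref{tab:compare} contrasts the two fields in \eqref{eq:fields}.

\begin{table}[ht]
\centering\small
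\caption{The policy gradient and the mean update for fixed $\gamma$, $\tmix$, $R_\pi$, and $L_\pi$.}\label{tab:compare}
\medskip
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Setting & Policy gradient $\nabla J$ & Mean update $g$\\
\midrule
Smooth policy, residual $\epsilon$ & $\mathcal O(\epsilon^{-2})$ queries for all $\epsilon$ & $\mathcal O(\epsilon^{-2})$ above $C(1-\gamma)$; $e^{\Omega(d)}$ below $c(1-\gamma)$\\
Log-linear policy, residual $\epsilon$ & $\mathcal O(\epsilon^{-2})$ steps & PPAD-hard at $\epsilon=\Theta(d^{-2})$\\
Flow & $J$ is nondecreasing & cycles and chaos occur\\
Policy of Theorem~\ref{thm:expressive} & globally convergent & trapped from an open set\\
\bottomrule
\end{tabularx}
\end{table}

\noindent\textbf{What removes the floor.} Restarts from $\rho$ give access to $\nabla J$, and undiscounted advantages give the gradient of $\bar J$. Both change the field that is estimated. Our results show that keeping the field and improving the critic or the optimizer is not enough.

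\medskip\noindent\textbf{Scope.} These are worst-case results, and they do not say how often cycles arise in applications. In Theorem~\ref{thm:universal}, the size and mixing time of the MDP grow with the requested accuracy. The threshold in Section~\ref{sec:oracle} is tight in $\gamma$, but we have not optimized its dependence on $\tmix$. The map in Theorem~\ref{thm:expressive} is nonlinear and depends on $\gamma$. Whether an invertible linear map can create a trap remains open.

\section{Conclusions}
We have shown that the update followed by actor-critic on a continuing trajectory can approximate any smooth vector field, whatever the return and the discount factor. The error floor of existing finite-time bounds is intrinsic. Below it, making the update small is exponentially hard, and making the true gradient small requires a number of samples that grows with the state space. Non-convergence occurs even with an exact critic and a policy class that contains every positive policy.

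\appendix

\section{Notation}\label{app:notation}
We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. Smooth means infinitely differentiable. The norm $\|\cdot\|_{C^m(\mathcal K)}$ is the largest absolute value on $\mathcal K$ of a partial derivative of order at most $m$. Total variation distances lie in $[0,1]$. With two actions, \eqref{eq:fields} simplifies through
\begin{equation}\label{eq:two}
g_W(s)=[Q_W(s,1)-Q_W(s,0)]\,\nabla\pi_W(1|s).
\end{equation}

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}
\begin{proof}
\emph{Size of the mismatch.} Let $d_{\rm mix}(t)$ be the worst-case total variation distance from $\mu_W$ after $t$ steps. It is nonincreasing and satisfies $d_{\rm mix}(j\tmix)\le2^{-j}$~\cite[Sections~4.4--4.5]{Levin}, so $\sum_{t\ge0}d_{\rm mix}(t)\le2\tmix$. Hence
\[
\Big|Q_W(s,a)-\frac{\gamma\bar J(W)}{1-\gamma}\Big|\le1+2\sum_{t\ge0}d_{\rm mix}(t)\le5\tmix .
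\]
Since the score has mean zero, $\|g_W(s)\|\le5\tmix R_\pi$. The total variation distance between $\zeta_W$ and $\mu_W$ is at most $2(1-\gamma)\tmix$. Now \eqref{eq:fields} gives the bound on $\edist$.

\emph{Ascent.} The gradient $\nabla J$ is $L$-Lipschitz~\cite[Lemma~1]{Dong}. Let $\Delta_k=W_{k+1}-W_k$. By the optimality condition of the projection, $g(W_k)-L\Delta_k$ lies in the normal cone at $W_{k+1}$. In particular, $\ip{g(W_k),\Delta_k}\ge L\|\Delta_k\|^2$, and
\[
J(W_{k+1})-J(W_k)\ge\frac L2\|\Delta_k\|^2-\edist\|\Delta_k\|\ge\frac L4\|\Delta_k\|^2-\frac{\edist^2}{L}.
\]
Since $|J|\le1$, the average of $L\|\Delta_k\|$ over $K$ steps is at most $\sqrt{8L/K}+2\edist$. The normal-cone inclusion bounds both residuals at $W_{k+1}$ by $2L\|\Delta_k\|+2\edist$, which proves \eqref{eq:upper}. The last claim follows from the same argument with $\edist$ replaced by zero.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:formula} and~\ref{lem:realize}}\label{app:realize}
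\begin{proof}[Proof of Lemma~\ref{lem:formula}]
From any state, the chain is at $\circ$ after $D+2$ steps with probability at least $2^{-(D+2)}$. Since $(1-2^{-(D+2)})^{2^{D+3}}\le e^{-2}<1/4$, Doeblin's argument gives the mixing bound.

The stationary mass of $\circ$ is $2/(D+4)$, and each step of the round has mass $1/(D+4)$. Given the step, $\bj$ and the past actions have their laws within a round. This gives the formula for $\bar J$. Next,
\[
V_W(\circ)=\tfrac12\gamma V_W(\circ)+\tfrac12\big(\gamma^{D+2}\E_\bj[f_\bj]+\gamma^{D+3}V_W(\circ)\big),
\]
so $J=\lambda\bar J$ with $\lambda=(D+4)(1-\gamma)\gamma^{D+2}/(2-\gamma-\gamma^{D+3})$.

At a state $s$ of step $l$, we have $Q_W(s,a)=\gamma^{D+1-l}\E[R\mid s,a_l=a]+\gamma^{D+2-l}V_W(\circ)$. The last term does not depend on $a$. Averaging $Q_W(s,1)-Q_W(s,0)$ over the past actions gives $\gamma^{D+1-l}\partial_lf_\bj$, and \eqref{eq:two} gives the formula for $g$.
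\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
\emph{Unbiased estimates.} To a monomial $p_{i_1}\cdots p_{i_m}$ with $m\le D$, assign the random variable $N^m\prod_{l=1}^m\ind{j_l=i_l}a_l$. Extend this assignment linearly. Each polynomial $\phi$ of degree at most $D$ then has an estimate $\hat\phi$ that depends only on $(j_l,a_l)_{l=1}^D$ and satisfies $\E\hat\phi=\phi(p)$.

\emph{Rewards with zero return.} Take $R=N(a_{D+1}-a_0)\hat\Phi_{j_0}$. Then $f_\bj=N(x_{D+1}-x_0)e_\bj$, where $e_\bj$ depends only on $x_1,\dots,x_D$. At $x_0=x_{D+1}=p_{j_0}$, both $f_\bj$ and its derivatives in $x_1,\dots,x_D$ vanish, while $\partial_{D+1}f_\bj=-\partial_0f_\bj=Ne_\bj$. The mean of $e_\bj$ given $j_0=i$ is $\Phi_i(p)$. Thus \eqref{eq:formula} gives
\begin{equation}\label{eq:gadget}
\bar J=0,\qquad g=\frac{1-\gamma^{D+1}}{D+4}\sum_i\Phi_i(p)\nabla p_i .
\end{equation}

\emph{Combination.} The reward $\hat\Psi$ gives $\bar J=\Psi(p)/(D+4)$ and $g=\sum_i\Lambda_i(p)\nabla p_i/(D+4)$. By \eqref{eq:formula}, the $\Lambda_i$ are polynomials of degree less than $D$ whose coefficients are bounded uniformly in $\gamma$. Set
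\[
R_0=(1-\gamma^{D+1})\hat\Psi+N(a_{D+1}-a_0)(\hat\Phi_{j_0}-\hat\Lambda_{j_0}),
\]
and let $B_0>0$ bound $|R_0|$ for all $\gamma$. Since \eqref{eq:formula} is linear in the reward, $R=R_0/B_0$ satisfies \eqref{eq:realize} with $B=(D+4)B_0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:trap}}\label{app:trap}
\begin{proof}
\emph{Mean of the update.} Condition on the frames before frame $k$. Given the history of the frame up to $(s_t,a_t)$, with $t<T$, the mean of $\hat\delta_t$ is
\[
Q_{W_k}(s_t,a_t)+\E[\gamma^{T-t}\mid s_t]\,(v_k-V_{W_k})(\text{hub})-v_k(s_t),
\]
because the remaining time does not depend on the actions. The last two terms do not depend on $a_t$, so they vanish against the score. The expected number of visits to $s$ in a frame is $\ell\mu_{W_k}(s)$, where $\ell=\E T$ is a constant. Hence the conditional mean of $G_k$ is $\ell g(W_k)$. Also, $G_k$ is bounded.

\emph{Confinement.} By compactness, there is $\delta>0$ such that $q(W_1)\le q_0-\delta$ and $\ip{g,\nabla q}\le0$ on $\{q_0-\delta\le q\le q_0\}$. The function $Y=\max\{0,q-q_0+\delta\}^3$ is twice continuously differentiable, $Y(W_1)=0$, and $\ip{g,\nabla Y}\le0$ on $\mathcal T$. Let $\nu$ be the first $k$ with $W_k\notin\mathcal T$. Taylor's theorem on a bounded neighborhood of $\mathcal T$ gives $\E Y(W_{\min\{k,\nu\}})\le C'\sum_j\beta_j^2$ for all $k$. Since $Y(W_\nu)\ge\delta^3$, we obtain $\mathbb P(\nu<\infty)\le C'\delta^{-3}\sum_j\beta_j^2$.

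\emph{Non-convergence.} The martingale $\sum_k\beta_k(G_k-\ell g(W_k))$ is bounded in $L^2$ and converges almost surely. If $W_k\to W_\infty\in\mathcal T$, then $\sum_k\beta_kg(W_k)$ converges as well. This contradicts $g(W_\infty)\ne0$ and $\sum_k\beta_k=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
\begin{proof}
The map $p$ is injective on a neighborhood of $\mathcal K$. Otherwise, distinct points with equal images would accumulate at $\mathcal K$. Their limits would coincide by injectivity on $\mathcal K$, contradicting the local injectivity of an immersion. Hence $p$ embeds a relatively compact neighborhood $\mathcal O$ of $\mathcal K$ in $\R^N$.

Let $A$ be the $N\times d$ Jacobian of $p$, and set $\xi=A(A^\top A)^{-1}X$ on $\mathcal O$. Then $X=A^\top\xi=\sum_i\xi_i\nabla p_i$. A smooth function on an embedded submanifold extends to a neighborhood of it~\cite[Lemma~5.34]{Lee}. After a cutoff, we obtain smooth functions $\tilde U,\tilde\xi_i$ on $\R^N$ with $U=\tilde U\circ p$ and $\xi_i=\tilde\xi_i\circ p$ near $\mathcal K$.

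Polynomials are dense in $C^m([0,1]^N)$. By the chain rule, there are polynomials $\Psi$ and $\Phi_i$ such that $\Psi(p)$ and $\sum_i\Phi_i(p)\nabla p_i$ are within $\delta$ of $U$ and $X$ in $C^m(\mathcal K)$. Apply Lemma~\ref{lem:realize}, and take $c_g=(1-\gamma^{D+1})/B$ and $c_J=\lambda c_g$.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
\begin{proof}
All constants $c_i$, $C_i$, and $\delta$ below are positive and universal.

\emph{Step 1: a template curve.} Let $b(t)=\exp(-1/(\frac94-t^2))$ for $|t|<\frac32$ and $b(t)=0$ otherwise. For $t\ge0$, let $v(t)$ be the unit vector in $\ell_2$ proportional to $(b(t-i))_{i\ge-1}$. It has at most three nonzero coordinates, and they are consecutive and positive. Since $(\log b)''<0$, the ratio $b(t-i-1)/b(t-i)$ has positive derivative on the interval where both terms are positive. This interval contains $[i,i+1]$. Therefore $v$ is an injective immersion.

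Fix smooth functions $\alpha$ and $\theta$ with the following properties:
\begin{itemize}
\item $\alpha(h)=h$ for $h\le\frac12$, $\alpha'(h)>0$ for $h<1$, and $\alpha(h)=1$ for $h\ge1$;
\item $\theta(h)=0$ for $h\le\frac12$, $\theta'(h)>0$ for $h>\frac12$, and $\theta(h)=h-1$ for $h\ge2$.
\end{itemize}
Let $w(h)=\alpha(h)v(\theta(h))$ for $h\ge-3$. The two terms of $w'=\alpha'v+\alpha\theta'v'$ are orthogonal and never both zero. The point $w(h)$ determines $\alpha(h)$ through its norm and sign, and it determines $\theta(h)$ when $\alpha(h)=1$. So $w$ is an injective immersion.

For $h\ge2$, increasing $h$ by one only shifts the coordinates of $w$. Hence the first three derivatives of $w$ are bounded. We also have
\begin{equation}\label{eq:bilip}
\|w(h)-w(h')\|\ge2c_1\min\{1,|h-h'|\}.
\end{equation}
Indeed, let $h<h'$. If $h'\ge6$ and $h'-h\ge6$, the supports are disjoint and $\|w(h')\|=1$. Every other pair lies in $[-3,9]$ after a shift, and an injective immersion of a compact interval is bi-Lipschitz.

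\emph{Step 2: a random copy in $\R^d$.} Let $n=\lfloor d/3\rfloor$ and $M=\lfloor e^{n/2000}\rfloor$. Fix three mutually orthogonal $n$-dimensional subspaces. For $-1\le i\le M+3$, draw $u_i$ independently and uniformly from the unit sphere of subspace $i\bmod3$. We use the spherical cap bound~\cite[Lemma~2.2]{Ball}: if $\|e\|\le1$ and $s>0$, then
\begin{equation}\label{eq:cap}
\mathbb P(\ip{e,u_i}\ge s)\le e^{-ns^2/2}.
\end{equation}
Let $\mathcal G$ be the event that $|\ip{u_i,u_j}|\le1/20$ for all $i\ne j$. Then $\mathbb P(\mathcal G^c)\le(M+5)^2e^{-n/800}$, which tends to zero as $d$ grows. Steps 2--5 work on $\mathcal G$.

Define $\Gamma(h)=\sum_iw_i(h)u_i$ for $h\in[-3,M+3]$. Any three consecutive $u_i$ are orthonormal. Hence $\|\Gamma(h)\|=|\alpha(h)|$, and the first three derivatives of $\Gamma$ are bounded by some $C_1$. In particular,
\begin{equation}\label{eq:curve}
\Gamma(h)=he\ \text{ for }h\le\tfrac12,\qquad \ip{\Gamma(h),\Gamma'(h)}\ge0\ \text{ for }h\ge0,
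\end{equation}
where $e$ is a unit vector. The Gram matrix of any six $u_i$ has smallest eigenvalue at least $3/4$. So \eqref{eq:bilip} gives $\|\Gamma(h)-\Gamma(h')\|\ge c_1\min\{1,|h-h'|\}$ and $\|\Gamma'\|\ge c_1$.

\emph{Step 3: tube coordinates.} Let $\varrho(W)$ be the distance from $W$ to the curve, and let $\mathcal U=\{\varrho<6\delta\}$ for a small $\delta\le1/24$. Suppose $\Gamma(h)$ and $\Gamma(h')$ are both within $6\delta$ of $W$. If $12\delta<c_1$, then $|h-h'|\le12\delta/c_1$, and $\|W-\Gamma\|\le6\delta(1+2C_1/c_1)$ between $h$ and $h'$. For small $\delta$, the second derivative of $\frac12\|W-\Gamma(\cdot)\|^2$ on that interval is
\[
E:=\|\Gamma'\|^2-\ip{W-\Gamma,\Gamma''}\in[c_1^2/2,\,2C_1^2].
\]
Thus each $W\in\mathcal U$ has a unique nearest parameter $h=h(W)$, which is continuous in $W$. Write $\nu=W-\Gamma(h)$. Where $-3<h<M+3$, we have $\nu\perp\Gamma'(h)$, and the implicit function theorem shows that $h$ and $\varrho^2$ are smooth, with
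\begin{equation}\label{eq:tube}
\nabla h=\Gamma'(h)/E,\qquad \nabla\tfrac12\varrho^2=\nu .
\end{equation}
Hence $\|\nabla h\|\ge c_2$. Differentiating \eqref{eq:tube} shows that the gradients and Hessians of $h$ and $\varrho^2$ are bounded by universal constants.

\emph{Step 4: the hard field.} Choose smooth cutoffs as follows, with first and second derivatives bounded independently of $M$:
\begin{itemize}
\item $\chi(\varrho)\in[0,1]$ equals $1$ on $[0,2\delta]$ and $0$ on $[3\delta,\infty)$;
\item $\psi(\varrho)\in[-1,1]$ equals $1$ on $[0,\delta]$, equals $-1$ on $[2\delta,3\delta]$, is nonpositive on $[3\delta,4\delta]$, and vanishes on $[4\delta,\infty)$;
\item $\eta(h)\in[0,1]$ equals $1$ on $[-\frac12,M]$ and vanishes outside $(-1,M+1)$.
\end{itemize}
Set $X(W)=-W$ outside $\mathcal U$, and in $\mathcal U$ set
\begin{equation}\label{eq:hard}
X(W)=-W+\eta(h)\big[\chi(\varrho)\Gamma(h)+\psi(\varrho)\nabla h\big].
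\end{equation}
Let $\mathcal Z=\{W\in\mathcal U:h(W)>M\}$ be the far end of the tube. We claim that
\begin{equation}\label{eq:large}
\|X(W)\|\ge c_3:=\min\{\delta,c_2\}\quad\text{for all }W\notin\mathcal Z .
\end{equation}
The origin lies on the curve, so $\|W\|\ge\varrho(W)$. This proves \eqref{eq:large} outside $\mathcal U$. Inside $\mathcal U$ there are three cases.

If $h\le-1$, then $\|X\|=\|W\|\ge1-6\delta$.

If $-1<h\le0$, then $\nabla h=e$ and $X=-\nu+[\,|h|(1-\eta\chi)+\eta\psi\,]e$ with $\nu\perp e$. For $\varrho\ge\delta$, this gives $\|X\|\ge\delta$. For $\varrho<\delta$, the bracket is $|h|(1-\eta)+\eta\ge\frac12$, because $\eta=1$ or $|h|\ge\frac12$.

If $0<h\le M$, then $X=-\nu-(1-\chi)\Gamma+\psi\nabla h$. By \eqref{eq:curve} and \eqref{eq:tube}, $\ip{W,\nabla h}=\ip{\Gamma,\nabla h}\ge0$. We split according to $\varrho$.
\begin{itemize}
\item For $\varrho\le2\delta$, we have $\|X\|^2=\varrho^2+\psi^2\|\nabla h\|^2\ge c_3^2$.
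\item For $2\delta<\varrho\le3\delta$, we have $\ip{X,\nabla h}\le-\|\nabla h\|^2$, so $\|X\|\ge c_2$.
\item For $\varrho>3\delta$, we have $X=-(W+|\psi|\nabla h)$, so $\|X\|\ge\|W\|>3\delta$.
\end{itemize}
This proves \eqref{eq:large}. Note also that $X(W)=-W$ whenever $\|W\|\ge3/2$.

\emph{Step 5: realization by a policy.} By \eqref{eq:tube}, $\Gamma(h)=\nabla\frac12(\|W\|^2-\varrho^2)$. Although $h$ has an exponentially large range, its gradient can be written with bounded functions:
\[
\nabla h=\cos h\,\nabla\sin h-\sin h\,\nabla\cos h .
\]
Let $\kappa$ be a product of smooth cutoffs in $\varrho$ and $h$. It equals $1$ when $\varrho\le4\delta$ and $h\in[-1,M+1]$, and it vanishes when $\varrho\ge5\delta$ or $h\notin(-2,M+2)$. Let $x_1=1$. Let $y_1$ be $-\frac12\|W\|^2$ times a fixed radial cutoff that equals $1$ for $\|W\|\le3$ and $0$ for $\|W\|\ge4$. Define the following functions on $\mathcal U$, and extend them by zero:
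\begin{align*}
x_2&=\eta\chi, & x_3&=\eta\psi\cos h, & x_4&=-\eta\psi\sin h,\\
y_2&=\tfrac12\kappa\,(\|W\|^2-\varrho^2), & y_3&=\kappa\sin h, & y_4&=\kappa\cos h .
\end{align*}
Then $X=\sum_{j=1}^4x_j\nabla y_j$ on $\mathcal W$. The cutoffs in $\varrho$ are constant near zero, so they are smooth functions of $\varrho^2$. By Step~3, all eight functions are smooth on $\R^d$, and their values, gradients, and Hessians are bounded by some $C_2$.

For $j\in[4]$, set
\[
p_j=\frac12+\frac{y_j}{4C_2},\qquad p_{4+j}=\frac12+\frac{x_j}{4C_2}.
\]
These probabilities lie in $[\frac14,\frac34]$, and their gradients and Hessians have norm at most $\frac14$. Hence Assumption~\ref{as:score} holds with $R_\pi=1$ and $L_\pi=2$.

Apply Lemma~\ref{lem:realize} with $N=8$, $D=1$, $\Psi=p_1$, $\Phi_j=p_{4+j}-\frac12$, and $\Phi_{4+j}=0$. The MDP has $1+7\cdot8^2=449$ states and $\tmix\le48$. It depends on neither $d$ nor the $u_i$. On $\mathcal W$, the return is a positive multiple of $p_1$, which proves (i), and
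\begin{equation}\label{eq:gX}
g=\frac{1-\gamma^2}{16BC_2^2}\,X
\end{equation}
with a universal $B$. On the boundary, $g$ is a negative multiple of $W$. Hence $\res(g,W)=\|g(W)\|$ throughout $\mathcal W$, and Brouwer's theorem gives (ii).

\emph{Step 6: the end of the path is hidden.} For an integer $m\ge0$, call $W$ \emph{$m$-blind} if $\|W\|>2$, or if $\ip{W,u_i}<\frac14$ for all $i>m$.

Suppose $W$ is $m$-blind and lies within $6\delta$ of $\Gamma(h)$ for some $h\ge2$. Then $\|W\|\le2$. The unit vector $\Gamma(h)$ is a nonnegative combination of at most three orthonormal $u_i$, all with $i>h-\frac52$. One of them satisfies $\ip{W,u_i}\ge3^{-1/2}-\frac14>\frac14$. Therefore $h<m+3$.

It follows that every curve point within $6\delta$ of an $m$-blind point has parameter below $m+3$. That part of the curve involves only the $u_i$ with $i\le m+3$. So, on $\mathcal G$, the answer to an $m$-blind query is a function of the query and of these vectors.

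Let $K=\lfloor M/3\rfloor-1$, and regard the output as query $K+1$. Fix the random seed of the method. Consider a simulated run in which query $t$ is answered from $(u_i)_{i\le3t}$ as if it were $3(t-1)$-blind, with a fixed default answer when this rule is undefined. The $t$th simulated query is independent of $(u_i)_{i>3(t-1)}$. By \eqref{eq:cap} with $s=1/8$, all simulated queries are blind as assumed, except with probability at most $(K+1)(M+5)e^{-n/128}$. This tends to zero as $d$ grows.

When $\mathcal G$ holds and all simulated queries are blind, induction shows that the real and simulated runs coincide. Since $3K+3\le M$, no query then lies in $\mathcal Z$. For $d\ge d_0$, this event has probability at least $0.9$, and hence also conditional probability at least $0.9$ given $\mathcal G$. By averaging, some fixed choice of the $u_i$ in $\mathcal G$ achieves this probability over the seed alone. Finally, $K\ge e^{cd}$ for a small universal $c$ and large $d_0$. Now \eqref{eq:large} and \eqref{eq:gX} give (iii).
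\end{proof}

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}
\begin{proof}
\emph{The family.} Let $S=18(n+1)^2$. The states form two blocks of size $S$, and $\rho$ is uniform. Action $1$ has probability $p_1=\frac12+\frac14\sin W$ in block $1$ and $p_2=\frac12+\frac14\cos W$ in block $2$. Thus $R_\pi=1$ and $L_\pi=2$.

Each state has a hidden sign $\xi(s)\in\{\pm1\}$, and $r(s,a)=\xi(s)a$. Under hypothesis $j\in\{1,2\}$, the positive states are a uniformly random two thirds of block $j$ and an independent, uniformly random half of the other block. The \emph{type} of a state is its block and its sign. Every transition, whatever the state and action, draws one of the four types uniformly and then a uniform state of that type.

Hence $\tmix=1$. Each type contains between $S/3$ and $2S/3$ states, so $\rho/\mu_W\in[\frac23,\frac43]$. Under $\mu_W$, the sign has mean zero in each block. Therefore $g=0$, and only the first reward contributes to the return:
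\[
J(W)=\frac{1-\gamma}{6}\,p_j(W).
\]
Thus $\edist=(1-\gamma)/24$. Moreover, $|J'(W)|$ equals $\edist|\cos W|$ under hypothesis $1$ and $\edist|\sin W|$ under hypothesis $2$.

\emph{Indistinguishability.} Reveal $s_0,\dots,s_n$ and their signs to the learner, who can simulate any interaction from these data. The types are independent across time and independent of the hidden sets. Their laws agree under the two hypotheses for $t\ge1$. For $t=0$, the laws are $(\frac13,\frac16,\frac14,\frac14)$ and $(\frac14,\frac14,\frac13,\frac16)$, at total variation distance $\frac16$.

Given the types, some state repeats with probability at most $\binom{n+1}2\frac3S\le\frac1{12}$. Given the types and no repetition, the states are uniform among the sequences of distinct states in the prescribed blocks. This holds under either hypothesis, by the symmetry of the hidden sets. So the two laws of the data are within total variation $\frac16+\frac2{12}=\frac13$.

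Since $|\cos W|+|\sin W|\ge1$, we obtain $\E_1|\cos\hat W|+\E_2|\sin\hat W|\ge\frac23$. One of the two terms is at least $\frac13$, and some fixed assignment of signs attains that bound.
\end{proof}

\section{Proofs for the Instances}\label{app:instances}
\subsection{Proofs of Corollaries~\ref{cor:cycle}--\ref{cor:precond}}
\textbf{\emph{Cycles and chaos.}} For (i), apply Theorem~\ref{thm:universal} on $\{\|W\|\le2\}$ with $m=2$ and
\[
U(W)=-\|W\|^2,\qquad X(W)=(1-\|W\|^2)W+(-W_2,W_1).
\]
The annulus is $\{q\le\frac14\}$ for $q=(\|W\|^2-1)^2$. On its boundary, $\ip{X,\nabla q}=-4\|W\|^2q<0$. Inside it, neither $X$ nor $\nabla U$ vanishes. These properties, and the strong concavity of $U$, persist when $\delta$ is small. The Poincar\'e--Bendixson theorem gives the periodic orbits.

For (ii), use the same $U$, and let $X$ generate the given flow. A compact hyperbolic set of a flow persists, up to orbit equivalence, under $C^1$-small perturbations~\cite[Section~18.2]{Katok}.

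\medskip\noindent\textbf{\emph{PPAD-hardness.}} Rubinstein~\cite{Rub18} proved that, for some constant $\epsilon_0>0$, it is PPAD-hard to find an $\epsilon_0$-approximate Nash equilibrium of a polymatrix game with two actions per player and payoffs normalized to $[0,1]$.

Take such a game with $d$ players. Let $\Phi_i(p)$ be the payoff of action $1$ minus that of action $0$ for player $i$ under the mixed profile $p$. It is affine, with $|\Phi_i|\le1$ on $[0,1]^d$. So its constant term is at most $1$ and its other coefficients are at most $2$ in absolute value, which gives $|\hat\Phi_i|\le3d$. On $\mathcal E_{d,1}$, use the reward $(a_2-a_0)\hat\Phi_{j_0}/(3d)$. This MDP has $7d^2+1$ states and is computable in polynomial time. By \eqref{eq:gadget},
\[
g_i(W)=\frac{1-\gamma^2}{15d^2}\,\sigma'(W_i)\,\Phi_i(p(W)).
\]

Choose an integer $b$ with $\sigma(-b)\le\epsilon_0/2$, and let $c=\sigma'(b)\epsilon_0/30$. Suppose $\res(g,W)\le c(1-\gamma)/d^2$. Then, for each $i$, either $|\Phi_i|\le\epsilon_0/2$ or $W_i=b\operatorname{sign}\Phi_i$. The regret of player $i$ is $|\Phi_i|$ times the probability of the worse action, which is at most $\epsilon_0/2$ in both cases. Rounding each $p_i(W)$ to accuracy $\epsilon_0/(4d)$ gives a rational $\epsilon_0$-approximate equilibrium.

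\medskip\noindent\textbf{\emph{Preconditioned updates.}} At every step of a round, the input is uniform on $[N]$. Hence
\[
F(W)=\frac{D+2}{N(D+4)}\,F_0(W),\qquad F_0:=\sum_{i=1}^N\frac{\nabla p_i\nabla p_i^\top}{p_i(1-p_i)} .
\]
The matrix $F_0$ is smooth, invertible near $\mathcal K$, and independent of $D$ and of the reward. Apply Theorem~\ref{thm:universal} to the field $F_0X$ with a sufficiently small error. For the second claim, the polar factor of a nonzero one-column matrix $g$ is $g/\|g\|$. Multiplying a field by a positive function preserves its orbits. \qed

\subsection{Proof of Theorem~\ref{thm:expressive}}
\begin{proof}
\emph{The two fields.} Write $p_s=\pi_W(1|s)$ and $I=p_1p_2+(1-p_1)p_3$. The Bellman equation at state $1$ gives $J=\gamma I/(2+\gamma)$, so $J=J^*I$. The stationary distribution is $(\frac23,\frac{p_1}3,\frac{1-p_1}3)$. The differences $Q_W(s,1)-Q_W(s,0)$ are $\frac\gamma2(p_2-p_3)$, $1$, and $1$. For any parameterization, \eqref{eq:two} gives
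\[
3g=\gamma(p_2-p_3)\nabla p_1+p_1\nabla p_2+(1-p_1)\nabla p_3=\nabla I-(1-\gamma)(p_2-p_3)\nabla p_1 .
\]
If $W\mapsto p$ is a diffeomorphism onto $(0,1)^3$, the $\nabla p_s$ are linearly independent. Then neither $g$ nor $\nabla J$ vanishes anywhere.

\emph{Coordinates.} Let $\kappa=(1-\gamma)/2$, and set
\[
x=p_1-\tfrac12,\qquad y=p_2-p_3,\qquad z=I-\tfrac12-\kappa xy .
\]
Since $p_3=I-p_1y$, this change of variables has a polynomial inverse. It maps $(0,1)^3$ onto an open set $\Omega$ that contains the origin. With polar coordinates $(\varrho,\theta)$ for $(x,y)$,
\begin{equation}\label{eq:contact}
3g=\nabla z+\kappa(x\nabla y-y\nabla x)=\nabla z+\kappa\varrho^2\nabla\theta .
\end{equation}
Let $\Xi:\R^3\to\Omega$ send the tabular logits to $(x,y,z)$, and let $g_0$ be the mean update of the tabular softmax policy.

\emph{The twist.} Let $q=(\varrho^2-\varrho_0^2)^2+z^2$. Choose $\varrho_0>0$ and $0<q_0<q_1<\varrho_0^4$ so small that the solid torus $\{q\le q_1\}$ lies in $\Omega$ and $I\le\frac34$ on it. On this torus, $\varrho>0$. For a constant $\Lambda>0$, choose a smooth function $\varphi$ with $\varphi'(q_0)=-\Lambda$ and $\varphi=0$ on $[q_1,\infty)$. Define
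\[
\Theta(\varrho,\theta,z)=(\varrho,\theta+\varphi(q),z),\qquad H=\Xi^{-1}\circ\Theta\circ\Xi .
\]
The map $\Theta$ preserves $q$, and its inverse is the twist by $-\varphi$. So $H$ is a diffeomorphism that equals the identity outside a compact set. Its first two derivatives are bounded, which proves (i).

\emph{The trap.} Regard $\varrho$ and $q$ as functions of $W$ through $\Xi$. The policy $\pi_W$ has coordinates $\Theta(\Xi(W))$, so \eqref{eq:contact} gives
\[
g=g_0+\tfrac13\kappa\varrho^2\varphi'(q)\nabla q .
\]
On the compact surface $\{q=q_0\}$, we have $\nabla q\ne0$ and
\[
\ip{g,\nabla q}=\ip{g_0,\nabla q}-\tfrac13\kappa\Lambda\varrho^2\|\nabla q\|^2 .
\]
Neither $g_0$ nor $q$ depends on $\Lambda$, so this is negative for large $\Lambda$. Since $g$ has no zero, $\{q\le q_0\}$ is a trap. Since $\Theta$ preserves $q$, we have $J\le\frac34J^*$ on it. This proves (iii).

\emph{The true gradient flow.} Let $\mathcal C$ be a closed ball outside which $H$ is the identity, and let $\mathcal C'$ be a larger concentric ball. On $\mathcal C'$, $\|\nabla J\|$ is bounded above and away from zero. Since $J$ is bounded and $\dot J=\|\nabla J\|^2$, a trajectory spends finite total time in $\mathcal C'$. Every visit to $\mathcal C$ is followed by a fixed positive time in $\mathcal C'$. So the trajectory eventually stays outside $\mathcal C$, where it follows the tabular flow.

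From then on, $p_2$ and $p_3$ are nondecreasing, and hence at least some $p_*>0$. Moreover,
\[
\|\nabla I\|^2\ge[p_1p_2(1-p_2)]^2+[(1-p_1)p_3(1-p_3)]^2\ge\tfrac12p_*^2(1-I)^2 .
\]
Thus $\dot I\ge\frac12J^*p_*^2(1-I)^2$, and $I\to1$. This proves (ii).
\end{proof}

\end{document}
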